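\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}

\newcommand{\mc}[1]{\mathcal{#1}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\title{A Short Reduction for the Hardness of Fair and Efficient Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who routes traffic wants low total delay, but may also have to promise that no route is more than $\theta$ times as slow as another. Basu, Yang, Lianeas, Nikolova and Chen showed that the complexity of this task changes at the steepness $\gamma(\mc L)$ of the class $\mc L$ of latency functions. For $\theta\ge\gamma(\mc L)$ it is solved by convex minimization. Below this value it is NP-hard to find a cheapest $\theta$-Envy Free flow ($\theta\ge1$) or a cheapest $\theta$-Used Nash Equilibrium ($\theta>1$). Their hardness proof treats polynomial latencies.

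We give a shorter proof, in which one network and one averaging argument handle both concepts and the whole range of $\theta$. The hardness proof applies to every class that contains the constant functions and is closed under positive scaling; some such hypothesis is needed unless $\mathrm P=\mathrm{NP}$. For polynomial latencies and rational $\theta$ the instances are rational. In general they may also involve a few fixed real constants that depend only on $\mc L$ and $\theta$.
\end{abstract}

\section{Introduction}

\subsection{Efficiency versus Fairness}
In a congested network, the routing that minimizes total delay can send some users along much slower paths than others. The equilibrium reached by selfish users~\cite{wardrop,beckmann} treats all users with the same endpoints equally, but its total delay can be much larger. A natural compromise is to fix a tolerance $\theta\ge1$ and look for the cheapest flow that is fair up to the factor $\theta$.

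Basu et al.~\cite{basu} distinguish three meanings of ``fair''. In a $\theta$-Envy Free ($\theta$-EF) flow, used paths are compared with one another. In a $\theta$-Used Nash Equilibrium ($\theta$-UNE), they are compared with all paths. In a $\theta$-Positive Nash Equilibrium ($\theta$-PNE), every path whose edges all carry flow is compared with all paths. The main complexity theorem of~\cite{basu} locates the value of $\theta$ below which optimizing over the first two sets becomes hard. This paper gives a simpler proof of that theorem.

\subsection{Related Work}
Roughgarden~\cite{roughgarden} bounded the unfairness of optimal routing by the steepness of the latency functions, and Jahn et al.~\cite{jahn} studied optimal routing under fairness constraints. Correa, Schulz and Stier-Moses~\cite{correa} proved that optimal flows are $\gamma(\mc L)$-Envy Free, and that minimizing the maximum latency is NP-hard. More recently, Jalota et al.~\cite{jalota} computed fair flows by interpolating between the equilibrium and optimum objectives. Su et al.~\cite{su} showed that, for classes containing the constants, $\gamma(\mc L)$ is also the worst case of an average measure of unfairness.

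The only earlier proof we know of the hardness theorem is the one in~\cite{basu}. Following~\cite{correa}, it encodes PARTITION in a chain of two-link stages. This settles $1$-EF and $1.5$-UNE flows. To reach the other values of $\theta$, it attaches \emph{in series} a further stage, whose optimal split is very uneven and depends on the input. It then needs a quantitative lower bound on the flow that a NO instance sends along long paths, separate path decompositions for UNE and EF, and two parameters tuned separately for each concept.

We keep two ideas from~\cite{correa,basu}: the chain, and the observation that if no used path is longer than average, then all of them have the average length. The use of a steep link whose marginal cost matches that of its alternative comes from the familiar two-link lower bounds for unfairness~\cite{roughgarden,correa,su}. Our proof for $\theta\ge\gamma(\mc L)$ is the argument of~\cite[Theorem~4.2]{correa}, as adapted in~\cite{basu}, and is included for completeness.

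\subsection{Contribution}
We place a single link, the \emph{bypass}, \emph{in parallel} with the chain. At the social optimum it carries flow, and its latency is $1/\theta$ times the average latency of the chain. Either fairness condition then says that no used path of the chain is longer than average, whatever $\theta$ is. This removes the quantitative bound, the second decomposition and the separate base case. All links carry the same flow at the optimum, so their latency functions are given by one formula.

The theorem in~\cite{basu} is worded for an arbitrary class $\mc L$, while its hardness proof is for polynomials of bounded degree. Read as a claim about every class, the hardness statement is false unless $\mathrm P=\mathrm{NP}$ (see the remark in Section~\ref{sec:easy}). We prove it, for the full range of $\theta$, for every class that contains the constants and is closed under positive scaling, with inputs encoded as in Section~\ref{sec:complex}. This includes all the classes treated in~\cite{basu}.

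\section{Preliminaries}

\subsection{Network and Flows}
\textbf{Network.} An instance consists of a directed graph $(V,E)$, with parallel edges allowed, and commodities $k$ with source $s_k$, sink $t_k$ and demand $d_k>0$. Each edge $e$ has a latency function $\ell_e$ on $[0,\infty)$. As in~\cite{basu}, every latency function $\ell$ is nonnegative, nondecreasing and differentiable, and $x\ell(x)$ is convex.

\smallskip\noindent\textbf{Flows.} An \emph{edge flow} $x$ consists of a nonnegative $s_k$--$t_k$ flow $x^k$ of value $d_k$ for each $k$, and we write $x_e=\sum_k x^k_e$. A \emph{path flow} $f$ distributes each demand $d_k$ over simple $s_k$--$t_k$ paths. It is a \emph{decomposition} of the edge flow it induces. An $s_k$--$t_k$ path is \emph{used} by commodity $k$ if $f$ sends a positive amount of that commodity along it. It is \emph{positive} for $k$ if $x_e^k>0$ on each of its edges.

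\subsection{Costs and Optima}
\textbf{Costs.} The latency of a path $\pi$ is $\ell_\pi=\sum_{e\in\pi}\ell_e(x_e)$. The social cost of a flow is $SC(x)=\sum_e x_e\ell_e(x_e)$, and a \emph{social optimum} is a flow that minimizes it.

\smallskip\noindent\textbf{Marginal costs.} The marginal cost of $\ell$ is $\ell^*(x)=\ell(x)+x\ell'(x)\ge\ell(x)$. It is the derivative of a differentiable convex function, so it is continuous and nondecreasing. We write $\ell^*_\pi=\sum_{e\in\pi}\ell_e^*(x_e)$. The \emph{steepness} of a class $\mc L$ is
\[
\gamma(\mc L)=\inf\{\gamma\ge1:\ \ell^*(x)\le\gamma\,\ell(x)\text{ for all }\ell\in\mc L,\ x\ge0\}\in[1,\infty].
\]
The class $\mc L_p$ of polynomials of degree at most $p$ with nonnegative coefficients has $\gamma(\mc L_p)=p+1$.

\section{Solution Concepts}

\begin{definition}[\cite{basu}]
Let $\theta\ge1$. Consider the inequality $\ell_\pi\le\theta\,\ell_{\pi'}$ for two paths $\pi,\pi'$ of the same commodity.
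\begin{itemize}
\item An edge flow is a \emph{$\theta$-PNE} if it holds for all positive $\pi$ and all $\pi'$.
\item A path flow is a \emph{$\theta$-UNE} if it holds for all used $\pi$ and all $\pi'$.
\item A path flow is \emph{$\theta$-EF} if it holds for all used $\pi$ and all used $\pi'$.
\end{itemize}
\end{definition}

Used paths are positive, so every decomposition of a $\theta$-PNE is a $\theta$-UNE. Clearly every $\theta$-UNE is $\theta$-EF.

\section{Complexity}\label{sec:complex}
Fix a class $\mc L$ and a real number $\theta\ge1$. Given an instance with latencies in $\mc L$, the problems are to minimize the social cost over
\begin{center}
(P1) $\theta$-EF path flows,\qquad (P2) $\theta$-UNE path flows,\qquad (P3) $\theta$-PNE edge flows.
\end{center}
A path flow is output as a list of its used paths with their amounts. For $\mc L_p$ and rational $\theta$, our hard instances have rational data written in binary. Other classes and irrational $\theta$ require an encoding convention. We let an input name a fixed function of $\mc L$, and write its numbers as rational expressions in finitely many fixed real constants. The function and the constants depend only on $\mc L$ and $\theta$.

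\begin{theorem}\label{thm:main}
Let $\mc L$ be a class of latency functions.
\begin{enumerate}
\item Assume, as in~\cite{basu}, that separable convex functions can be minimized under linear constraints in polynomial time. If $\theta\ge\gamma(\mc L)$, then (P1)--(P3) can be solved in polynomial time on multicommodity instances.
\item Suppose that $\mc L$ contains the nonnegative constant functions and is closed under multiplication by positive scalars, as $\mc L_p$ is. Then, with the encoding above, (P1) is NP-hard for each $\theta\in[1,\gamma(\mc L))$ and (P2) is NP-hard for each $\theta\in(1,\gamma(\mc L))$, even on single-commodity series-parallel networks.
\end{enumerate}
\end{theorem}

Section~\ref{sec:easy} proves the first part. Section~\ref{sec:hard} derives the second from a statement about decompositions of the social optimum.

\subsection{When a Social Optimum Is Already Fair}\label{sec:easy}

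\begin{lemma}[\cite{correa,basu}]\label{lem:easy}
If the latencies lie in $\mc L$ and $\theta\ge\gamma(\mc L)$, then every socially optimal edge flow is a $\theta$-PNE.
\end{lemma}
\begin{proof}
Let $\pi$ be positive for a commodity and let $\pi'$ be any path of that commodity. Moving a small amount of the commodity from the edges of $\pi$ to those of $\pi'$ keeps the edge flow feasible. It changes the cost at the rate $\ell^*_{\pi'}-\ell^*_\pi$, which is nonnegative by optimality. Hence $\ell_\pi\le\ell^*_\pi\le\ell^*_{\pi'}\le\theta\,\ell_{\pi'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Compute a social optimum by convex minimization. Greedily decompose the flow of each commodity into at most $|E|$ paths and cycles, and discard the cycles, which does not raise the cost. The edge flow that remains is still optimal, so it is a $\theta$-PNE by Lemma~\ref{lem:easy}. Its decomposition is therefore a $\theta$-UNE and $\theta$-EF. No flow is cheaper, so all three problems are solved.
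\end{proof}

\begin{remark}
Part 2 cannot hold for all classes unless $\mathrm P=\mathrm{NP}$. The class $\{ax:a>0\}$ has steepness $2$, and each of its members satisfies $\ell^*=2\ell$. The inequality $\ell^*_\pi\le\ell^*_{\pi'}$ above thus says that every social optimum is a $1$-PNE, a known fact also recalled in~\cite{basu}. For this class, (P1)--(P3) are solved for every $\theta\ge1$ by convex quadratic programming, which takes polynomial time~\cite{kozlov}.
\end{remark}

\subsection{Hardness Results}\label{sec:hard}
We reduce from PARTITION, which is NP-complete~\cite{karp}: given positive integers $q_1,\dots,q_n$, is there a sign vector $\sigma\in\{\pm1\}^n$ with $\sum_i\sigma_iq_i=0$? Throughout this subsection, $\mc L$ is as in part 2 of Theorem~\ref{thm:main} and $1\le\theta<\gamma(\mc L)$.

\begin{theorem}\label{thm:reduction}
From an instance of PARTITION one can build, in polynomial time, a single-commodity series-parallel instance with latencies in $\mc L$ and a unique socially optimal edge flow $x^\circ$, such that:
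\begin{enumerate}
\item[(i)] if the answer is YES, then $x^\circ$ has a decomposition that is $\theta$-EF and, if $\theta>1$, a $\theta$-UNE;
\item[(ii)] a solution of the PARTITION instance can be read from the used paths of any $\theta$-EF decomposition of $x^\circ$.
\end{enumerate}
\end{theorem}

The network is made of \emph{links}. A link is one edge, or two edges in series, and its latency function is the sum of those of its edges. The next lemma lets us prescribe both the latency and the marginal cost of a link at one fixed load.

\begin{lemma}\label{lem:link}
There are $z>0$ and $\rho>\theta$ such that, whenever $0<u<m\le\rho u$, some link built from $\mc L$ has a latency function $\ell$ with
\[
\ell(z)=u,\qquad \ell^*(z)=m,\qquad \ell^*(x)<m\ \text{ for }0\le x<z.
\]
\end{lemma}
\begin{proof}
Suppose that $g\in\mc L$ satisfies $g(z)=1$, $g^*(z)=\rho>\theta$, and $g^*(x)<\rho$ for $x<z$. Then
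\begin{equation}\label{eq:link}
\ell=ag+b,\qquad a=\frac{m-u}{\rho-1}>0,\qquad b=\frac{\rho u-m}{\rho-1}\ge0
\end{equation}
has the three properties, since $\ell^*=ag^*+b$, $a+b=u$ and $a\rho+b=m$. It is realized by edges with latencies $ag$ and $b$ in series. For $\mc L_p$, take $g(x)=x^p$, $z=1$ and $\rho=p+1$; a single edge then suffices.

For a general class, $\theta<\gamma(\mc L)$ gives $g\in\mc L$ and $z\ge0$ with $g^*(z)>\theta g(z)$. Lower $z$ to the least point at which $g^*$ takes this value. The inequality survives because $g$ is nondecreasing, and now $g^*(x)<g^*(z)$ for $x<z$. We have $z>0$ because $g^*(0)=g(0)$. We also have $g(z)>0$, since otherwise $z$ would be an interior minimum of $g$ and $g^*(z)$ would vanish. Finally, scale $g$ so that $g(z)=1$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,inner sep=1pt,minimum size=7mm}]
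\node[v] (a) at (0,0) {$s$};
\node[v] (b) at (2.6,0) {};
\node[v] (c) at (5.2,0) {};
\node at (6.3,0) {$\cdots$};
\node[v] (e) at (7.4,0) {};
\node[v] (f) at (10,0) {$t$};
\foreach \x/\y/\i in {a/b/1,b/c/2,e/f/n}{
  \draw[->] (\x) to[bend left=30] node[above]{$1+w_{\i}$} (\y);
  \draw[->] (\x) to[bend right=30] node[below]{$1-w_{\i}$} (\y);}
\draw[->] (a) -- (0,-1.5) -- node[below]{bypass: $n/\theta$} (10,-1.5) -- (f);
\end{tikzpicture}
\caption{The network. The labels are the latencies at the social optimum.}
\label{fig:net}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
\textbf{Construction.} Take $z$ and $\rho$ from Lemma~\ref{lem:link}. Fix a rational $\epsilon\in(0,1)$, independent of the input, so small that
\begin{equation}\label{eq:eps}
\theta(1+\epsilon)\le\rho(1-\epsilon)\qquad\text{and, if }\theta>1,\qquad 1-\epsilon\ge1/\theta .
\end{equation}
Rescale the input to $w_i=\epsilon q_i/(2\sum_jq_j)$, so that $0<w_i<\epsilon$. Join $s$ to $t$ by a chain of $n$ stages, each consisting of two parallel links, and also by one bypass link (Figure~\ref{fig:net}). The demand is $3z$. Each link $e$ is given by Lemma~\ref{lem:link} with the following values.
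\[
\begin{array}{l|c|c}
\text{link }e & \text{latency }u_e & \text{marginal cost }m_e\\\hline
\text{the two links of stage }i & 1\pm w_i & 1+\epsilon\\
\text{the bypass} & n/\theta & n(1+\epsilon)
\end{array}
\]
The first inequality in~\eqref{eq:eps} gives $1<m_e/u_e\le\rho$ for every link, so the lemma applies. By~\eqref{eq:link}, the instance can be written down in polynomial time.

\smallskip\noindent\textbf{The optimum.} Let $x^\circ$ put flow $z$ on every link, and let $x$ be any other feasible edge flow. The network is acyclic, and the numbers $m_e$ add up to $n(1+\epsilon)$ along every $s$--$t$ path. So $\sum_em_ex_e$ is the same for all feasible flows, that is,
\[
\sum_e m_e(x_e-z)=0 .
\]
In particular $x_e<z$ for some link $e$. By convexity, $x_e\ell_e(x_e)\ge zu_e+m_e(x_e-z)$ for every link. The last property in Lemma~\ref{lem:link} makes this strict when $x_e<z$. Summing over the links gives $SC(x)>SC(x^\circ)$.

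Thus $x^\circ$ is the unique optimum. Under it the bypass has latency $n/\theta$. The paths through the chain correspond to sign vectors $\sigma$, and the path $\sigma$ has latency $n+\sigma\cdot w$.

\smallskip\noindent\textbf{Proof of (i).} Suppose that $\sigma\cdot w=0$. Send flow $z$ along each of $\sigma$, $-\sigma$ and the bypass. This decomposes $x^\circ$ into paths of latencies $n$, $n$ and $n/\theta$, so it is $\theta$-EF. If $\theta>1$, every chain path has latency at least $n(1-\epsilon)\ge n/\theta$. The bypass is then a shortest path, and the decomposition is a $\theta$-UNE.

\smallskip\noindent\textbf{Proof of (ii).} Let $f$ be a $\theta$-EF decomposition of $x^\circ$. It uses the bypass, so every used chain path $\sigma$ has latency at most $n$, that is, $\sigma\cdot w\le0$. On the other hand, both links of each stage carry flow $z$, so
\[
\sum_\sigma f_\sigma\,(\sigma\cdot w)=\sum_i(zw_i-zw_i)=0 .
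\]
Hence every used chain path has $\sigma\cdot w=0$ and solves the PARTITION instance. Such a path exists because the chain carries flow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Solve (P1), or (P2) if $\theta>1$, on the instance just built. Accept if some used chain path $\sigma$ satisfies $\sum_i\sigma_iq_i=0$. A NO instance is never accepted. For a YES instance, (i) shows that the solution returned has cost $SC(x^\circ)$, so by uniqueness it is a decomposition of $x^\circ$. It is $\theta$-EF in both cases, so we accept by (ii).
\end{proof}

\begin{example}
For affine latencies and $\theta=3/2$, we may take $\epsilon=1/7$. The demand is $3$, the two links of stage $i$ have latency functions $(\frac17\mp w_i)x+\frac67\pm2w_i$, and the bypass has latency function $\frac{n}{21}(10x+4)$.
\end{example}

\section{Conclusion}
A bypass in parallel with a PARTITION chain turns both fairness conditions into the requirement that no used chain path be longer than average. For classes that contain the constants and are closed under positive scaling, this gives the hardness of (P1) and (P2) from a single construction. Two questions are not addressed by this argument.
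\begin{enumerate}
\item Is (P3) NP-hard for $1<\theta<\gamma(\mc L)$, as asked in~\cite{basu}? Our instances are hard because a decomposition must be chosen, and the $\theta$-PNE condition does not depend on that choice.
\item Can closure under scaling be dropped from part 2 of Theorem~\ref{thm:main}?
\end{enumerate}

\end{document}
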